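# Every Missing Pattern Is Logarithmically Many Easy Ones: Optimal Schedules for Staged Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for diffusion-based imputation of Gaussian process data degrade polynomially in the condition number $\kappa$ of the conditional covariance. We ask whether a hard missing pattern can be split into a few easy ones, imputed in turn. For every covariance, we show that $m$ missing frames can be divided into $O(\epsilon^{-2}\log(m\kappa))$ rounds so that each round, given the earlier ones, has a correlation matrix within $\epsilon$ of the identity in spectral norm. The schedule is found by random sampling and semidefinite programming. We prove a matching lower bound when $m^{\Omega(1)}\le\kappa\le\exp(\epsilon^2m/\log m)$. For decaying kernels, the dependence on $m$ disappears. If frames may not be rescaled, the optimal number of rounds is instead of order $\log^2\kappa$, for a suitable $m$ polynomial in $\kappa$. As a consequence, logarithmically many rounds of framewise independent sampling give the radius of every symmetric convex confidence region up to relative error $\epsilon$.

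## 1 Introduction

The difficulty of imputing a time series depends on which frames are missing. Ye and Chen (2025) quantify this for diffusion transformers on Gaussian process data through the condition number of $\Sigma_{\rm cond}$, the covariance of the missing frames given the observed ones. Their score representation takes order $\kappa(\Sigma_{\rm cond})$ outer gradient steps, and their estimation bound carries a factor $\kappa^{5/2}(\Sigma_{\rm cond})$. In their example, sixteen consecutive missing frames have condition number about 415, and sixteen dispersed frames have condition number 3.

That analysis generates all missing frames at once. An imputer could also generate some of them, treat these as observed, and continue. Each round then has its own conditional covariance, which the imputer influences by its choice of frames. This raises a question:

<p align="center"><i>Into how many easy missing patterns must a hard one be split?</i></p>

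For Brownian motion, Lévy's midpoint construction fills a gap of length $m$ in about $\log_2m$ rounds of conditionally independent values. A general covariance has no midpoints and no Markov property. Matrix paving applies to general matrices, but it ignores conditioning and can need order $\kappa$ blocks. We show that conditioning reduces this dependence to a logarithm. Our contributions are as follows.

- **Logarithmic schedules.** Every $m\times m$ covariance with condition number $\kappa$ splits into $O(\epsilon^{-2}\log(m\kappa))$ rounds that are conditionally uncorrelated up to spectral error $\epsilon$ (Theorem 1). Equivalently, after a permutation it has a block Cholesky factorization with that many nearly diagonal pivots. For decaying kernels, the bound is free of the sequence length and the missing pattern (Theorem 2).

- **Optimality.** Some covariances need $\Omega(\min\{\epsilon^{-2}\log\kappa,\ m/\log m\})$ rounds (Theorem 3), and a stationary kernel needs $\Omega(\min\{\log\kappa,m\})$ (Proposition 1). Requiring a bounded condition number without rescaling costs one more factor $\log\kappa$, and this factor is necessary (Theorem 4).

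- **Uncertainty quantification.** Sampling the frames of each round independently gives the exact conditional mean, and the conditional covariance up to a factor $1\pm\epsilon$. This error does not accumulate across rounds (Corollary 1).

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the Loewner order. The diagonal part of $A$ is $\operatorname{diag}A$. The Schur complement obtained by eliminating an index set $S$ is $A/S$. For weights $g_j$, we put $g(S)=\sum_{j\in S}g_j$. The letters $c,C$ denote positive absolute constants. Throughout, $\epsilon\in(0,1/2]$.

## 2 Related Work

Well-conditioned multiscale factorizations are known under structural assumptions. Lee, Peng and Spielman (2015) repeatedly eliminate a strongly diagonally dominant subset of linear size, which gives logarithmically many rounds for diagonally dominant matrices. Schäfer, Sullivan and Owhadi (2021) use coarse-to-fine orderings for Green's functions of elliptic operators. Guth et al. (2022) introduced the use of such factorizations to remove ill-conditioning from diffusion models, with a proof for power-law spectra in a wavelet basis. Theorem 1 needs no structure and no change of basis, so each round is still an imputation task.

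Without conditioning, nearly uncorrelated subsets are the subject of restricted invertibility and paving (Bourgain and Tzafriri, 1987, 1991; Vershynin, 2001; Marcus, Spielman and Srivastava, 2015). The Kadison–Singer theorem now also has a polynomial-time version (Ezeunala and Jiang, 2026). Applied to successive Schur complements, these results remove a fraction $1/\mathrm{poly}(\kappa/\epsilon)$ of the indices per round, and so give $\mathrm{poly}(\kappa/\epsilon)\log m$ rounds. We know of no better earlier bound for general matrices.

Our selection lemma is a weighted form of the Bourgain–Tzafriri argument, made algorithmic by Tropp (2009); see also Rudelson and Vershynin (2007). One of our two progress estimates resembles the trace analysis of randomly pivoted Cholesky (Chen, Epperly, Tropp and Webber, 2025). The new ingredient is a potential that decreases at a rate independent of $\kappa$, even when the trace and the number of remaining indices barely change.

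Parallel generation from one-coordinate conditionals has been studied for exact sampling (Anari, Gao and Rubinstein, 2024), for random-order masked diffusion (Chen, Cong and Li, 2025), and for tree models, including Gaussian ones (Wen, Liang and Lu, 2026). Those works control the entire output law. Our spectral criterion is weaker than a small Kullback–Leibler divergence, but it is exactly what calibration of Gaussian confidence regions requires.

## 3 Staged Imputation in Gaussian Processes

### 3.1 Schedules

We use the model of Ye and Chen (2025). Frames $x_1,\dots,x_H\in\mathbb R^d$ are jointly Gaussian with covariance $\Gamma\otimes\Lambda$, where both factors are positive definite. Stationarity is not needed. Let $J$ be the set of missing times and $m=|J|$. Given the observed frames, the missing ones have law $\mathcal N(\mu_{\rm cond},\Sigma_{\rm cond})$, where
$$\Sigma_{\rm cond}=A\otimes\Lambda,\qquad A=\Gamma/J^c.$$

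A *schedule* is an ordered partition $(S_1,\dots,S_R)$ of $J$, with empty rounds allowed. Put $S_{<r}=S_1\cup\dots\cup S_{r-1}$. Given the observations and the earlier rounds, the frames of round $r$ have covariance $A^{(r)}\otimes\Lambda$, where
$$A^{(r)}=(A/S_{<r})_{S_rS_r}.$$

**Definition 1.** A positive definite matrix $B$ is *$\epsilon$-diagonal* if
$$(1-\epsilon)\operatorname{diag}B\preceq B\preceq(1+\epsilon)\operatorname{diag}B.$$
An *$\epsilon$-schedule* is one in which every $A^{(r)}$ is $\epsilon$-diagonal. We write $R_\epsilon(A)$ for the least number of rounds of an $\epsilon$-schedule. We write $R^\circ(A)$ for the least number of rounds of a schedule with $\kappa(A^{(r)})\le2$ for all $r$.

Principal submatrices and Schur complements preserve the Loewner order. In particular, every $A^{(r)}$ has its spectrum in $[\lambda_{\min}(A),\lambda_{\max}(A)]$, and $\kappa(A)\le\kappa(\Gamma)$.

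### 3.2 Sampling Along a Schedule

**Algorithm 1 (Staged imputation).** For $r=1,\dots,R$, condition on the observed frames and those already generated. Then generate the frames in $S_r$ in one of two modes.

- *Joint mode:* draw them from their joint conditional law, for example by a conditional diffusion model.
- *Independent mode:* draw each from its own conditional law, independently of the other frames in $S_r$.

With exact conditionals, the joint mode is exact by the chain rule. The independent mode needs only one-frame conditionals.

## 4 Constructing Schedules via Diagonal Majorants

We measure the remaining work by
$$\Phi(A)=\min\Big\{\sum_jA_{jj}D_j:\ D=\operatorname{diag}(D_j)\succeq A\Big\},\tag{1}$$
with $\Phi=0$ when no index remains. This potential falls when the conditional variances $A_{jj}$ fall. It also falls when a smaller majorant $D$ becomes feasible. We will show that one of the two can always be arranged. Each round is chosen by the following routine.

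**Lemma 1 (Weighted selection).** Let $K$ be a correlation matrix, and let $b_j,g_j>0$ with $K\preceq\operatorname{diag}(1/b_j)$. Put $\theta=(\epsilon/80)^2$ and draw independent $\xi_j\sim\mathrm{Bernoulli}(\theta b_j)$. One semidefinite program then yields a set $S=\mathrm{Select}(K,b,g,\epsilon)\subseteq\{j:\xi_j=1\}$ such that
$$\|K_{SS}-I\|\le\epsilon\ \text{ always},\qquad \mathbb E\,g(S)\ge\frac\theta2\sum_jb_jg_j.$$

Fix $\theta_0=160^{-2}$, $\rho_0=\theta_0/48^2$ and $k=\lceil6/\theta\rceil$. We have not optimized the constants.

**Algorithm 2 (Scheduling).** Repeat the following step until no index remains. Let $A$ be the current Schur complement, scaled so that $\Phi(A)=1$. Let $K$ be its correlation matrix and $D$ a minimizer in (1). Set
$$b_j=A_{jj}/D_j,\qquad \omega_j=A_{jj}D_j,\qquad \rho=\sum_{i,j}b_i\omega_jK_{ij}^2.$$

- **(a)** If $\rho>\rho_0$, put $g_i=\sum_j\omega_jK_{ij}^2$. Schedule $\mathrm{Select}(K,b,g,\epsilon)$ as one round.
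- **(b)** If $\rho\le\rho_0$, put $g_j=D_j^2$ and form a pool $T=\mathrm{Select}(K,b,g,1/2)$. In each of the next $k$ rounds, schedule $\mathrm{Select}(K',\tfrac13\mathbf 1,g,\epsilon)$. Here $K'$ is the current conditional correlation matrix of the unscheduled part of $T$.

**Theorem 1.** Let $A$ be any $m\times m$ positive definite matrix, and let $\kappa=\kappa(A)$. Every round of Algorithm 2 is $\epsilon$-diagonal. The expected number of indices left after $t$ rounds is at most $Cm\kappa^2e^{-c\epsilon^2t}$. In particular,
$$R_\epsilon(A)\le C\epsilon^{-2}\log(2m\kappa).$$

The proof is in Appendix A. The algorithm solves at most three semidefinite programs of size $O(m)$ per round, which we treat as solved exactly. It never reads the observed values, so one schedule serves all sequences with the same missing pattern.

For kernels that decay with the lag, the length scale replaces $m$.

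**Theorem 2.** Suppose $\Gamma_{ii}=1$ and $|\Gamma_{ij}|\le(\ell/|i-j|)^2$ for $i\neq j$, where $\ell\ge1$. Then for every $H$ and every missing pattern,
$$R_\epsilon(A)\le C\epsilon^{-2}\log\big(\ell\,\kappa(\Gamma)/\epsilon\big).$$

The proof is in Appendix B. The hypothesis covers the Ornstein–Uhlenbeck, Matérn and squared exponential kernels.

## 5 Optimality and Uncertainty Quantification

The factors $\epsilon^{-2}$ and $\log\kappa$ are both needed, and they multiply.

**Theorem 3.** For all $m\ge2$, $\kappa\ge81$ and $\epsilon\in(0,1/2]$, there is an $m\times m$ positive definite matrix $A$ with $\kappa(A)\le\kappa$ and
$$R_\epsilon(A)\ge c\min\{\epsilon^{-2}\log\kappa,\ m/\log m\}.$$

The proof is in Appendix C. Combining Theorems 1 and 3, for each fixed $a>0$ we obtain
$$\max_{\kappa(A)\le\kappa}R_\epsilon(A)=\Theta(\epsilon^{-2}\log\kappa)\qquad\text{when }\ \max\{81,m^a\}\le\kappa\le e^{\epsilon^2m/\log m}.$$

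An $\epsilon$-diagonal round is well conditioned once each frame is divided by its conditional standard deviation. The condition number of Ye and Chen involves no such rescaling, and this changes the answer.

**Theorem 4.** Every $m\times m$ positive definite $A$ satisfies
$$R^\circ(A)\le C\log(2m\kappa(A))\,\log(2\kappa(A)).$$
For every integer $p\ge1$, there is an $A$ with $m=p\,64^p$, $\kappa(A)\le2\cdot64^p$ and $R^\circ(A)\ge3p^2$.

**Confidence region construction.** Ye and Chen form a Euclidean ball whose radius is a quantile of the generated samples. We consider the population version of this construction for an arbitrary seminorm.

**Corollary 1.** Run Algorithm 1 in independent mode, with exact one-frame conditionals, along an $\epsilon$-schedule. The output has law $\mathcal N(\mu_{\rm cond},\hat\Sigma)$, where
$$(1-\epsilon)\hat\Sigma\preceq\Sigma_{\rm cond}\preceq(1+\epsilon)\hat\Sigma.\tag{2}$$
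For a seminorm $\|\cdot\|_*$ and $\alpha\in(0,1)$, let $q$ and $\hat q$ be the $(1-\alpha)$-quantiles of $\|x-\mu_{\rm cond}\|_*$ under the true and the generated law. Then
$$\sqrt{1-\epsilon}\;\hat q\le q\le\sqrt{1+\epsilon}\;\hat q.\tag{3}$$
Conversely, a schedule for which (3) holds for every seminorm is an $\epsilon$-schedule.

Theorem 4 and Corollary 1 are proved in Appendix D. The region of radius $\sqrt{1+\epsilon}\,\hat q$ has coverage at least $1-\alpha$. This applies to balls, simultaneous bands, and intervals for any linear functional. By the converse, $R_\epsilon(A)$ is exactly the number of rounds that the independent mode needs for (3).

**Remark 1 (Score computation).** In joint mode, the score of round $r$ at diffusion time $t$ solves a linear system $M_ts=y$, where $M_t=\alpha_t^2A^{(r)}\otimes\Lambda+\sigma_t^2I$. The matrix $P_t=\alpha_t^2(\operatorname{diag}A^{(r)})\otimes\Lambda+\sigma_t^2I$ acts frame by frame, and $(1-\epsilon)P_t\preceq M_t\preceq(1+\epsilon)P_t$. So the iteration $s\leftarrow s-P_t^{-1}(M_ts-y)$ contracts the error by a factor $\epsilon$ in the $P_t$-norm, uniformly in $t$. This shortens only the outer loop of the nested gradient descent of Ye and Chen. The inner loop remains and now includes the frames already generated.

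## 6 Examples

**Conditioning is essential.** Let $A=I+\mathbf 1\mathbf 1^\top$, so that $\kappa=m+1$ and all correlations equal $1/2$. For $\epsilon<1/2$, only singletons give $\epsilon$-diagonal principal submatrices. A paving therefore needs $m$ blocks, while Theorem 1 gives $O(\epsilon^{-2}\log m)$ rounds.

**A stationary kernel for which conditioning never helps.** The next example uses the classical fact that Schur complements of Cauchy matrices are rescaled Cauchy matrices.

**Proposition 1.** Let $\Gamma_{ij}=\operatorname{sech}((i-j)/\ell)$ with $\ell\ge1$. Then $\Gamma\succ0$ and $\kappa(\Gamma)\le e^{6\ell}$ for every $H$. Given any set of other frames, the temporal correlation between $i$ and $j$ is $\pm\Gamma_{ij}$. A gap of $m$ consecutive frames has $R_\epsilon(A)\ge\min\{m,\ell\}$.

The proof is in Appendix D. For fixed $\epsilon$ and $\kappa\ge\max\{e^6,m^a\}$, the worst case is therefore $\Theta(\min\{m,\log\kappa\})$, and a stationary process attains it.

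**Random masks do not suffice.** Take $\ell=1$ in Proposition 1, so that adjacent frames cannot share a round. Assign the frames of the gap to $R$ rounds independently from a common distribution. Each of $\lfloor m/2\rfloor$ disjoint adjacent pairs collides with probability at least $1/R$. The result is a $\frac12$-schedule with probability at most $e^{-\lfloor m/2\rfloor/R}$. Random assignment thus needs $\Omega(m)$ rounds, whereas Theorem 2 gives $O(1)$.

## 7 Conclusion and Discussion

Every Gaussian imputation problem is a short sequence of well-conditioned ones. Over a wide range of parameters, the optimal length is $\Theta(\epsilon^{-2}\log\kappa)$. These results concern a known covariance, and we make no claim about the sample complexity of a trained network.

We leave open whether $\log m$ can be removed from Theorem 1 for all matrices. Any bound free of $m$ would imply the paving theorem of Marcus, Spielman and Srivastava. To see this, let $B$ be a symmetric contraction with zero diagonal, and put $A=I+\eta B$ with $\eta\le1/2$. Then $\|A_{S_rS_r}-A^{(r)}\|\le2\eta^2$, so an $\eta^2$-schedule has $\|B_{S_rS_r}\|\le5\eta$ in every round.

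## A Proof of Theorem 1

### A.1 Key Steps for Proving Theorem 1

Consider one step of Algorithm 2, with $\Phi(A)=1$. Write $A$ as the Gram matrix of vectors $y_j\in\mathbb R^m$, and put $u_j=y_j/\|y_j\|$. Then $A/S$ is the Gram matrix of $((I-\Pi_S)y_j)_{j\notin S}$, where $\Pi_S$ projects onto the span of $\{y_i:i\in S\}$. Define
$$F=\sum_jb_ju_ju_j^\top,\qquad G=\sum_j\omega_ju_ju_j^\top.$$
The constraint $A\preceq D$ is equivalent to $K\preceq\operatorname{diag}(1/b_j)$, and also to $F\preceq I$. From the definitions,
$$A_{jj}=b_jD_j,\qquad \omega_j=b_jD_j^2,\qquad \sum_j\omega_j=1,\qquad\rho=\operatorname{tr}(FG).\tag{4}$$

**Step 1.** If $\rho$ is large, we show that one round lowers the variances while $D$ stays fixed.

**Step 2.** If $\rho$ is small, the vectors $Fu_j$ are short on average, so sampled sums of them concentrate. We use this to show that revealing half the weight of the pool rules out every nearly optimal dual solution of (1).

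**Step 3.** We combine the two estimates in a supermartingale.

### A.2 Formal Statements in Steps 1–2 and Proof of Theorem 1

**Lemma 2.** The set $S$ scheduled in case (a) satisfies $\mathbb E\,\Phi(A/S)\le1-\theta\rho/4$.

**Lemma 3.** In case (b), every call to Select satisfies the hypothesis of Lemma 1. The union $U$ of the $k$ scheduled sets satisfies $\mathbb E\,\Phi(A/U)\le1-(\theta_0/32)^2$.

*Proof of Theorem 1.* Every round is $\epsilon$-diagonal by Lemma 1. A step takes $n\in\{1,k\}$ rounds, where $n$ is determined by the current matrix and $k\le7/\theta$. By Lemmas 2 and 3, the step multiplies the potential by at most $e^{-\beta n}$ in conditional expectation, where
$$\beta=\theta\min\{\rho_0/4,\ (\theta_0/32)^2/7\}=c\epsilon^2.$$
Let $\Phi_i$ be the potential of the unscaled Schur complement after $i$ steps, and let $N_i$ be the number of rounds used. Then $e^{\beta N_i}\Phi_i$ is a nonnegative supermartingale. Stop it at the first $i$ for which $N_i\ge t$ or no index remains. This stopping time is bounded and uses at most $t+k$ rounds. The stopped potential has expectation at most $e^{-\beta t}\Phi_0$.

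The choice $D=\lambda_{\max}(A)I$ gives $\Phi_0\le m\lambda_{\max}^2(A)$. Every feasible $D$ dominates the current diagonal, so each remaining index contributes at least $\lambda_{\min}^2(A)$ to the potential. Hence at most $m\kappa^2e^{-\beta t}$ indices remain in expectation after $t+k$ rounds. Since $\beta k\le C$, the stated bound follows. Once the expectation is below 1, some outcome is a complete schedule. ∎

### A.3 Proof of Lemma 1

We use three standard facts. Let $\zeta_j$ be independent uniform signs, let $\xi_j$ be independent Bernoulli variables with means $p_j$, and let $h$ range over a bounded set of vectors.

- *Symmetrization.* $\mathbb E\sup_h\sum_j(\xi_j-p_j)h_j\le2\,\mathbb E\sup_h\sum_j\zeta_j\xi_jh_j$.
- *Contraction* (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For 1-Lipschitz functions $\phi_j$, we have $\mathbb E\sup_h\sum_j\zeta_j\phi_j(h_j)\le\mathbb E\sup_h\sum_j\zeta_jh_j$.
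- *Grothendieck factorization* (see Tropp, 2009). For symmetric $N$, there is a diagonal $\Delta$ with $-\Delta\preceq N\preceq\Delta$ and $\operatorname{tr}\Delta\le2\|N\|_{\infty\to1}$. Here $\|N\|_{\infty\to1}=\max\{\sigma^\top N\tau:\|\sigma\|_\infty,\|\tau\|_\infty\le1\}$.

Write $K$ as the Gram matrix of unit vectors $u_j$. The hypothesis gives $\sum_jb_ju_ju_j^\top\preceq I$ and $b_j\le1$. Put
$$z_j=\sqrt{g_j}\,u_j,\qquad W=\sum_jb_jg_j,\qquad Z=\sum_j\zeta_j\xi_jz_j.$$
By Cauchy–Schwarz,
$$\sum_jb_j|\langle z_j,v\rangle|\le\sqrt W\|v\|\ \text{ for all }v,\qquad \mathbb E\|Z\|\le\sqrt{\theta W}.\tag{5}$$
For any bounded set $\mathcal V$, symmetrization and contraction then give
$$\mathbb E\sup_{v\in\mathcal V}\sum_j\xi_j|\langle z_j,v\rangle|\le\theta\sqrt W\sup_{v\in\mathcal V}\|v\|+2\,\mathbb E\sup_{v\in\mathcal V}\langle Z,v\rangle.\tag{6}$$

Let $\xi'$ be an independent copy of $\xi$, and let $\mathcal V'=\{\sum_j\tau_j\xi_j'z_j:\|\tau\|_\infty\le1\}$. The support function of $\mathcal V'$ is $v\mapsto\sum_j\xi'_j|\langle z_j,v\rangle|$. Applying (6) to the unit ball gives the first bound below, and (5) gives the second:
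$$\mathbb E\sup_{v\in\mathcal V'}\|v\|\le3\sqrt{\theta W},\qquad\mathbb E\sup_{v\in\mathcal V'}\langle Z,v\rangle\le\theta^{3/2}W.$$
Now apply (6) to $\mathcal V'$, conditionally on $\xi'$. It shows that the matrix $N'_{ij}=\xi_i\xi'_j\langle z_i,z_j\rangle$ satisfies $\mathbb E\|N'\|_{\infty\to1}\le5\theta^{3/2}W$.

Let $N_{ij}=\xi_i\xi_j\langle z_i,z_j\rangle$ for $i\ne j$, and $N_{ii}=0$. For a uniformly random coordinate projection $P$, we have $N=4\,\mathbb E_P[PN(I-P)]$. For fixed $P$, the matrices $PN(I-P)$ and $PN'(I-P)$ have the same law. Setting rows or columns to zero does not increase $\|\cdot\|_{\infty\to1}$. Therefore $\mathbb E\|N\|_{\infty\to1}\le20\theta^{3/2}W$.

Let $\Delta$ be a diagonal matrix of least trace with $-\Delta\preceq N\preceq\Delta$. Then $\mathbb E\operatorname{tr}\Delta\le40\theta^{3/2}W=\epsilon\theta W/2$. Define
$$S=\{j:\xi_j=1,\ \Delta_{jj}\le\epsilon g_j\}.$$
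Restricting to $S$ and conjugating by $\operatorname{diag}(g_j^{-1/2})$ gives $\|K_{SS}-I\|\le\epsilon$. Finally, $g(S)\ge\sum_j\xi_jg_j-\operatorname{tr}\Delta/\epsilon$, and the right side has expectation at least $\theta W/2$. ∎

### A.4 Proof of Lemma 2

Here $g_i=u_i^\top Gu_i$, so $\sum_ib_ig_i=\rho$. Since $\|K_{SS}\|\le2$, we have $\Pi_S\succeq\frac12\sum_{i\in S}u_iu_i^\top$. The restriction of $D$ is feasible for $A/S$. Hence
$$\Phi(A/S)\le\sum_j\omega_j\big(1-\|\Pi_Su_j\|^2\big)=1-\operatorname{tr}(G\Pi_S)\le1-g(S)/2.$$
Lemma 1 gives $\mathbb E\,g(S)\ge\theta\rho/2$. ∎

### A.5 Proof of Lemma 3

**The revealed weight.** Here $g_j=D_j^2$. By (4) and Lemma 1, $\mathbb E\,g(T)\ge\theta_0/2$, and $K_{TT}$ has spectrum in $[1/2,3/2]$. The same holds for each Schur complement of $K_{TT}$, so $K'\preceq3I$ in every round. Thus Lemma 1 applies, and each round removes in expectation at least a fraction $\theta/6$ of the remaining weight of $T$. Since $(1-\theta/6)^k\le1/2$,
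$$\mathbb E\,g(U)\ge\theta_0/4.\tag{7}$$

**A uniform deviation bound.** Let $\xi$ be the Bernoulli variables used to select $T$. For $V\in\mathbb R^{m\times m}$, define
$$h_j(V)=\big(D_j^2-D_j\|VFu_j\|\big)_+,\qquad Y=\sup_{\|V\|_{\rm F}\le1}\sum_j(\xi_j-\theta_0b_j)h_j(V).$$
For a standard Gaussian vector $\gamma$, we have $\|Vz\|=\sqrt{\pi/2}\;\mathbb E|\langle V^\top\gamma,z\rangle|$ and $\mathbb E\|V^\top\gamma\|\le\|V\|_{\rm F}$. We use symmetrization and contraction, then this identity, and then contraction again:
$$\begin{aligned}\mathbb EY&\le2\,\mathbb E\sup_{\|V\|_{\rm F}\le1}\sum_j\zeta_j\xi_jD_j\|VFu_j\|\\&\le\sqrt{2\pi}\;\mathbb E\sup_{\|v\|\le1}\sum_j\zeta_j\xi_jD_j|\langle v,Fu_j\rangle|\\&\le\sqrt{2\pi}\;\mathbb E\Big\|\sum_j\zeta_j\xi_jD_jFu_j\Big\|\le3\sqrt{\theta_0\operatorname{tr}(F^2G)}.\end{aligned}$$
Since $F^2\preceq F$ and $\rho\le\rho_0$, we obtain
$$\mathbb EY\le3\sqrt{\theta_0\rho_0}=\theta_0/16.\tag{8}$$

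**A dual solution.** Fix an outcome and put $\eta=1-\Phi(A/U)$. The restriction of $D$ is feasible for $A/U$, so $\eta\in[0,1]$. We claim that some $V$ satisfies
$$\|V\|_{\rm F}\le1,\qquad Vu_j=0\ \ (j\in U),\qquad\sum_jb_jD_j\|Vu_j\|\ge\sqrt{1-\eta}.\tag{9}$$
If no index remains, take $V=0$. Otherwise, program (1) for $A/U$ is strictly feasible. By duality, $\Phi(A/U)=\langle X,A/U\rangle$ for some $X\succeq0$ with the same diagonal as $A/U$. Write $X$ as the Gram matrix of vectors $q_j\in\mathbb R^m$, so that $\|q_j\|^2\le A_{jj}$. Set
$$M=\sum_{j\notin U}q_jy_j^\top(I-\Pi_U),\qquad V=M/\|M\|_{\rm F}.$$
Then $\|M\|_{\rm F}^2=1-\eta$ and $V\Pi_U=0$. Moreover,
$$\|M\|_{\rm F}=\langle V,M\rangle=\sum_{j\notin U}q_j^\top Vy_j\le\sum_jA_{jj}\|Vu_j\|.$$
Together with (4), this proves (9).

**Consequences of near optimality.** Put $\tau=\sum_jb_j\|Vu_j\|^2=\operatorname{tr}(VFV^\top)\le1$. By (4), (9) and Cauchy–Schwarz, $\tau\ge1-\eta$. Let $V'=V(I-F)$. Since $(I-F)^2\preceq I-F$,
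$$\|V'\|_{\rm F}^2\le1-\tau\le\eta.$$
Expanding the square and using (9) also gives
$$\sum_jb_j\big(D_j-\|Vu_j\|\big)^2\le2-2\sqrt{1-\eta}\le2\eta.$$
By the triangle inequality, Cauchy–Schwarz and $F\preceq I$,
$$\sum_jb_jh_j(V)\le\sum_jb_jD_j\Big(\big|D_j-\|Vu_j\|\big|+\|V'u_j\|\Big)\le\sqrt{2\eta}+\sqrt\eta\le3\sqrt\eta.$$
The $h_j$ are nonnegative, and $\xi_j=1$ on $U$. Therefore $\sum_{j\in U}h_j(V)\le Y+3\theta_0\sqrt\eta$.

For $j\in U$, we have $VFu_j=-V'u_j$. Thus
$$D_j^2\le h_j(V)+D_j\|V'u_j\|\le h_j(V)+\tfrac12D_j^2+\tfrac12\|V'u_j\|^2.$$
Sum over $U$ and use $\sum_{j\in U}u_ju_j^\top\preceq2I$. For every outcome, this gives
$$\tfrac12g(U)\le Y+3\theta_0\sqrt\eta+\eta\le Y+2\sqrt\eta.$$
Taking expectations and using (7) and (8) yields $\mathbb E\sqrt\eta\ge\theta_0/32$. By Jensen's inequality, $\mathbb E\eta\ge(\theta_0/32)^2$. ∎

## B Proof of Theorem 2

We reduce the problem to two nearly block diagonal ones. Write $X\approx_\delta Y$ if $e^{-\delta}Y\preceq X\preceq e^\delta Y$. This relation is preserved by inverses, principal submatrices, Schur complements and diagonal parts. We also have
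$$e^{\epsilon/4}(1+\epsilon/2)\le1+\epsilon,\qquad e^{-\epsilon/4}(1-\epsilon/2)\ge1-\epsilon.$$
Hence, if $X\approx_{\epsilon/8}Y$, every $\epsilon/2$-schedule for $Y$ is an $\epsilon$-schedule for $X$.

**Step 1: banded approximations.** Let $\kappa=\kappa(\Gamma)$ and $\delta=\epsilon/24$. The unit diagonal gives $\lambda_{\min}(\Gamma)\ge1/\kappa$. Let $\Gamma'$ be $\Gamma$ with the entries at lags above $w_0=\lceil4\ell^2\kappa/\delta\rceil$ set to zero. Row sums give $\|\Gamma-\Gamma'\|\le2\ell^2/w_0\le\delta\lambda_{\min}(\Gamma)/2$, so $\Gamma'\approx_\delta\Gamma$.

As in Demko, Moss and Smith (1984), we approximate inverses by polynomials. Let $n=\lceil2\kappa\log(2/\delta)\rceil$. If $X\succ0$ and $\kappa(X)\le2\kappa$, then
$$\mathcal P(X):=\|X\|^{-1}\sum_{i=0}^{n-1}\big(I-X/\|X\|\big)^i\approx_\delta X^{-1}.$$
Since $A^{-1}=(\Gamma^{-1})_{JJ}$, we get
$$Q:=\mathcal P(\Gamma')_{JJ}\approx_{2\delta}A^{-1},\qquad B:=\mathcal P(Q)\approx_{3\delta}A.$$
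Both matrices have condition number at most $2\kappa$. Both vanish at time lags above $w=n^2w_0$.

**Step 2: two phases.** Cut the time axis into intervals of length $w$. Let $J_1$ and $J_2$ be the missing times in the odd and the even intervals. Then
$$A_{J_1J_1}\approx_{3\delta}B_{J_1J_1},\qquad A/J_1=\big((A^{-1})_{J_2J_2}\big)^{-1}\approx_{2\delta}(Q_{J_2J_2})^{-1}.$$
Each right side is block diagonal, with blocks of size at most $w$. Apply Theorem 1 at accuracy $\epsilon/2$ to every block, and run the schedules of the blocks simultaneously. Scheduling $J_1$ and then $J_2$ gives an $\epsilon$-schedule for $A$ with at most $C\epsilon^{-2}\log(4w\kappa)$ rounds. Since $w$ is polynomial in $\ell\kappa/\epsilon$, the theorem follows. ∎

## C Proof of Theorem 3

We may assume that $m$ exceeds an absolute constant. With $c_1$ small and $C_1$ large, set
$$t=\big\lfloor\min\{\log_{81}\kappa,\ c_1m/\log m\}\big\rfloor\ge1,\qquad s=\big\lceil\max\{C_1\epsilon^2m/t,\ 2\log m\}\big\rceil.$$
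It suffices to find $A$ with $\kappa(A)\le81^t$ and $R_\epsilon(A)>m/(10s)$.

**Step 1: the random matrix.** Let $W_1,\dots,W_t$ be independent $m\times m$ standard Wishart matrices with $2m$ degrees of freedom. Let $L_l$ be the lower triangular Cholesky factor of $W_l$. By the Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14), the entries of $L_l$ are independent. Those below the diagonal are standard Gaussian, and $(L_l)_{ii}^2\sim\chi^2_{\nu_i}$ with $\nu_i=2m-i+1$. Put
$$L=L_1\cdots L_t,\qquad A=LL^\top.$$

The law of $A$ is invariant under orthogonal conjugation. Indeed, $L_1=W_1^{1/2}O$ for an orthogonal $O$ determined by $W_1$. If $B$ is invariant and independent of $W_1$, then $L_1BL_1^\top$ has the law of $W_1^{1/2}BW_1^{1/2}$, which is invariant. The claim follows by induction on $t$.

The singular values of an $m\times2m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt{2m}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For $u=\sqrt m/10$, their ratio is then at most 9. So $\kappa(A)\le81^t$ with probability at least $1-2te^{-m/200}\ge3/4$.

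**Step 2: a short schedule forces small Cholesky entries.** Call row $i>s$ *thin* if
$$\sum_{j=i-s}^{i-1}L_{ij}^2\le2\epsilon^2L_{ii}^2.$$
Let $\mathcal E$ be the event that at least $0.9m$ rows are thin.

Suppose an $\epsilon$-schedule with at most $m/(10s)$ rounds lists the indices in their natural order. The diagonal block of $L$ on $S_r$ is the Cholesky factor of $A^{(r)}$. On $[1-\epsilon,1+\epsilon]$ we have $1/x\le(2-x)/(1-\epsilon^2)$. Apply this to the correlation matrix of $A^{(r)}$. For $i\in S_r$, it gives
$$L_{ii}^2\ge\frac1{((A^{(r)})^{-1})_{ii}}\ge(1-\epsilon^2)A^{(r)}_{ii}=(1-\epsilon^2)\sum_{j\in S_r}L_{ij}^2.$$
The first inequality holds because conditioning on more coordinates lowers the variance. Thus all but the first $s$ rows of each round are thin, and $\mathcal E$ occurs.

By permutation invariance, the probability that some $\epsilon$-schedule has at most $m/(10s)$ rounds is at most $m!\,\mathbb P(\mathcal E)$. It remains to show that $\mathbb P(\mathcal E)\le2m^{-2m}$.

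**Step 3: the diagonal entries.** Call $i$ *regular* if
$$\Big|\sum_{l'=l}^t\log\big((L_{l'})_{ii}^2/\nu_i\big)\Big|\le1\qquad\text{for all }l\le t.$$
For $X\sim\chi^2_\nu$ and $|\lambda|\le\nu/4$,
$$\log\mathbb E(X/\nu)^\lambda=\int_0^\lambda\big(\psi(\nu/2+x)-\log(\nu/2)\big)\,dx\le C(|\lambda|+\lambda^2)/\nu,$$
where $\psi(x)=\log x+O(1/x)$ is the digamma function. Chernoff's bound with $\lambda=\pm cm/t$ shows that $i$ is irregular with probability at most $2te^{-cm/t}$. This is at most $m^{-60}$ when $c_1$ is small. These events are independent over $i$. So more than $m/20$ indices are irregular with probability at most $2^mm^{-3m}\le m^{-2m}$.

**Step 4: the off-diagonal entries.** Condition on all diagonal entries, and suppose that at most $m/20$ indices are irregular. Reveal the vectors $((L_l)_{ij})_{l\le t}$ one pair $i>j$ at a time, in order of increasing $i-j$. Expanding the product gives
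$$L_{ij}=\sum_{l=1}^t\Big(\prod_{l'<l}(L_{l'})_{ii}\Big)(L_l)_{ij}\Big(\prod_{l'>l}(L_{l'})_{jj}\Big)+\text{terms already revealed}.$$
Given the past, $L_{ij}/L_{ii}$ is therefore Gaussian. If $i$ and $j$ are regular, then, since $\nu_j\ge\nu_i$, its variance is
$$\sum_{l=1}^t\frac{\prod_{l'>l}(L_{l'})_{jj}^2}{\prod_{l'\ge l}(L_{l'})_{ii}^2}\ge\sum_{l=1}^t\frac{\nu_j^{t-l}}{e^2\,\nu_i^{t-l+1}}\ge\frac t{2e^2m}.$$

Call a pair with $1\le i-j\le s$ *small* if both indices are regular and $L_{ij}^2\le8\epsilon^2L_{ii}^2/s$. By the bound on the Gaussian density, each pair is small with conditional probability at most
$$9\sqrt{\epsilon^2m/(st)}\le9/\sqrt{C_1}\le(2e)^{-2}.$$

In a thin row, at most $s/4$ of the $s$ pairs exceed the threshold. At most $ms/10$ pairs in the band contain an irregular index. On $\mathcal E$, the number of small pairs is therefore at least $0.9m\cdot\frac34s-ms/10\ge ms/2$. The band has at most $ms$ pairs, so a union bound over its subsets shows that $\mathcal E$ has conditional probability at most
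$$2^{ms}(2e)^{-ms}=e^{-ms}\le m^{-2m}.$$
With Step 3, this gives $m!\,\mathbb P(\mathcal E)\le2m^{-m}<3/4$. So some outcome has both required properties. ∎

## D Proofs of Theorem 4, Corollary 1 and Proposition 1

### D.1 Proof of Theorem 4

Take a $\frac15$-schedule from Theorem 1. The diagonal of $A^{(r)}$ lies in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Split $S_r$ into at most $1+\log_{4/3}\kappa(A)$ classes, in each of which this diagonal varies by a factor of at most $4/3$. Reveal the classes in turn. By monotonicity, the conditional covariance of a class lies between $\frac45$ and $\frac65$ times the corresponding part of $\operatorname{diag}A^{(r)}$. Its condition number is thus at most $\frac32\cdot\frac43=2$. This proves the upper bound.

For the lower bound, let $N=64^p$ and
$$A=\bigoplus_{l=0}^{p-1}\big(8^lI_N+\mathbf 1\mathbf 1^\top\big).$$
Then $m=pN$ and $\kappa(A)\le2N$. Consider the summand with $\sigma=8^l$. After $n$ of its coordinates are revealed, the others have covariance $\sigma I+\frac\sigma{\sigma+n}\mathbf 1\mathbf 1^\top$. Their variances lie in $[\sigma,2\sigma]$, so a round with condition number at most 2 meets only one summand.

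A round of size $s\ge2$ in this summand has condition number $1+s/(\sigma+n)$. Hence $s\le\sigma+n$, which also holds for $s=1$. So $\sigma+n$ at most doubles in each round, and the summand needs at least $\log_2(N/\sigma)\ge3p$ rounds. Summing over $l$ gives $3p^2$. ∎

### D.2 Proof of Corollary 1

For any schedule, block Cholesky factorization gives
$$A=U\Big(\bigoplus_rA^{(r)}\Big)U^\top,$$
where $U$ is block lower triangular with identity diagonal blocks. The independent mode uses the true regression of each round on the past. It only replaces the innovation covariance $A^{(r)}\otimes\Lambda$ by $(\operatorname{diag}A^{(r)})\otimes\Lambda$. Its output is therefore Gaussian with mean $\mu_{\rm cond}$ and covariance
$$\hat\Sigma=\Big[U\Big(\bigoplus_r\operatorname{diag}A^{(r)}\Big)U^\top\Big]\otimes\Lambda.$$
Since $U$ is invertible, (2) holds if and only if every $A^{(r)}$ is $\epsilon$-diagonal.

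Anderson's inequality (1955) states that if $\Sigma_1\preceq\Sigma_2$, then $\mathcal N(0,\Sigma_1)$ gives every symmetric convex set at least as much mass as $\mathcal N(0,\Sigma_2)$. Applied to seminorm balls, it turns (2) into (3). Conversely, for $\|x\|_*=|\langle v,x\rangle|$ with $v\ne0$, we have $q^2/\hat q^2=v^\top\Sigma_{\rm cond}v/v^\top\hat\Sigma v$. So (3) for all $v$ implies (2). ∎

### D.3 Proof of Proposition 1

By Poisson summation, the spectral density on $[-\pi,\pi]$ is
$$f(\vartheta)=\sum_{n\in\mathbb Z}\operatorname{sech}(n/\ell)\cos(n\vartheta)=\pi\ell\sum_{n\in\mathbb Z}\operatorname{sech}\big(\pi\ell(\vartheta+2\pi n)/2\big).$$
The first expression is at most $1+\pi\ell$, and the second is at least $\pi\ell e^{-\pi^2\ell/2}$. The spectrum of $\Gamma$ lies between these bounds. So $\Gamma\succ0$ and $\kappa(\Gamma)\le2e^{\pi^2\ell/2}\le e^{6\ell}$.

The addition formula for $\cosh$ gives
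$$\Gamma_{ij}-\Gamma_{ih}\Gamma_{hj}=\tanh\Big(\frac{i-h}\ell\Big)\,\Gamma_{ij}\,\tanh\Big(\frac{j-h}\ell\Big).$$
Eliminating $h$ thus conjugates the remaining matrix by an invertible diagonal matrix. Schur complements commute with diagonal conjugation, so by induction every conditional correlation equals $\pm\Gamma_{ij}$.

An $\epsilon$-diagonal matrix has all off-diagonal correlations at most $\epsilon$ in absolute value. Since $\operatorname{sech}1>1/2$, two frames at distance at most $\ell$ cannot share a round. A gap of length $m$ therefore needs at least $\min\{m,\lfloor\ell\rfloor+1\}$ rounds. ∎
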